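# Tight Lower Bounds for Decomposing Real Order-3 Tensors of Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove lower bounds that match the known $2^{O(k^2)}$ upper bounds for decomposing order-3 tensors of rank $k$. Assuming the Exponential Time Hypothesis (ETH), deciding whether a rational order-3 tensor has real rank at most $k$ takes time $2^{\Omega(k^2)}$. Earlier hardness results give $2^{\Omega(k)}$. Thus, over $\mathbb R$ and under ETH, the exponent in the $k^{O(k^2)}\cdot\mathrm{poly}(n,d)$ time algorithm of Saraf and Shringi can be improved by at most a factor of $O(\log k)$.

We also construct two unconditional examples for infinitely many $k$. In the first, every minimal decomposition over $\mathbb R$ or $\mathbb C$ has an entry that is transcendental or of algebraic degree $2^{\Omega(k^2)}$, and no minimal decomposition can be expressed by radicals. The second has entries in $\{0,\pm1\}$, and each of its minimal real decompositions has an entry of absolute value $2^{2^{\Omega(k^2)}}$.

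Our approach is to encode a constant number of equations in $r\times r$ matrices by a tensor of rank $O(r)$. We then use Strassen's degeneration of matrix multiplication to make these equations perform $r^2$ approximate multiplications at once.

## 1 Introduction

Let $T\in\mathbb F^{n_1\times\dots\times n_d}$ be a tensor of order $d$ and width $n=n_1+\dots+n_d$. A *decomposition* of $T$ over a field $\mathbb K\supseteq\mathbb F$ writes $T$ as a sum of *terms* $\mathbf a_1\otimes\dots\otimes\mathbf a_d$ with vectors over $\mathbb K$. The least possible number of terms is $\mathrm{rank}_{\mathbb K}(T)$, and a decomposition of that length is *minimal*. By the entries of a decomposition we mean the entries of its terms.

Computing the rank is NP-hard [Hås90], and is as hard as solving polynomial systems [SŠ16, Shi16]. A sequence of works [BSV21, PSV24, BS25] has therefore studied the worst-case complexity as a function of a bound $k$ on the rank. Saraf and Shringi [SS26] recently achieved time $k^{O(k^2)}\cdot\mathrm{poly}(n,d,\tau)$. Their algorithm is promised a rational decomposition with $k$ terms and bit complexity $\tau$. It finds a minimal decomposition, which may be shorter and irrational. For $d=3$, time $2^{O(k^2)}\cdot\mathrm{poly}(n,\tau)$ suffices, since the problem reduces to cubic equations in $3k^2$ unknowns.

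The lower bounds have been much weaker. The reductions cited above spend at least one unit of rank on each variable that they encode. Håstad's reduction gives $2^{\Omega(k)}$ under ETH, and we know of no better published bound. On the size of the output, the closest result is due to Wang and Yuan [WY26]. They show that minimal *nonnegative* decompositions can require a number field of degree $\lfloor k/2\rfloor!=2^{\Theta(k\log k)}$. In this work we show that the right exponent is $k^2$.

**Our result (informal):** *For real order-3 tensors of rank $k$, the worst-case algebraic degree and bit size of a minimal decomposition are $2^{\Theta(k^2)}$. Under ETH, so is the time needed to compute the rank. The upper bounds suppress factors polynomial in the input length.*

### 1.1 Reconstruction of Arithmetic Circuits

A decomposition of $T$ with $k$ terms is the same thing as a set-multilinear depth-3 circuit of top fan-in $k$ for the multilinear form of $T$. The main theorem of [SS26] is stated as a proper learning algorithm for these circuits, with black-box access to the form. Our tensors are given explicitly, so black-box queries to them are easy to answer. Our bounds therefore apply to learning a circuit of minimum top fan-in, already in degree 3.

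### 1.2 Our Results

Below, $c$ and $\delta$ are positive absolute constants, which we have not optimized. A tensor is *$k$-small* if its format is at most $c\times ck\times ck$. Such a tensor has an obvious decomposition with $O(k)$ terms, one for each column of each slice.

**Theorem 1.1** (Computing the rank). *Assume ETH. No deterministic $O(2^{\delta k^2})$ time algorithm, given $k$ and a $k$-small rational tensor $T$ with entries of bit complexity at most $k^c$, distinguishes the following cases.*

- *$T$ has a decomposition with $k$ terms whose vectors are rational, with bit complexity at most $k^c$.*
- *$\mathrm{rank}_{\mathbb R}(T)>k$.*

The bound thus holds for rank over every subfield of $\mathbb R$. The next two theorems use no complexity assumption.

**Theorem 1.2** (Algebraic degree). *For infinitely many $k$, one can construct in time $\mathrm{poly}(k)$ a $k$-small rational tensor $T$ with entries of $O(k^2)$ bits and rank $k$ over both $\mathbb R$ and $\mathbb C$, such that the following hold for some $N\ge2^{\delta k^2}$.*

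- *There is a $g\in\mathbb Q[x]$ of degree $N$ with Galois group $S_N$ that has a root in the field generated by the entries of any minimal decomposition over $\mathbb R$ or $\mathbb C$. If these entries are algebraic, then one of them has degree at least $N$, every tower of number fields starting at $\mathbb Q$ and containing them has a step of degree at least $N$, and they cannot all be expressed by radicals.*
- *For infinitely many primes $p$, the reduction of $T$ modulo $p$ has rank $k$ over $\overline{\mathbb F}_p$, but rank greater than $k$ over $\mathbb F_{p^e}$ whenever $N\nmid e$.*

**Theorem 1.3** (Bit complexity). *For infinitely many $k$ there is a $k$-small tensor with entries in $\{0,\pm1\}$ and rank $k$ over both $\mathbb Q$ and $\mathbb R$, such that every minimal real decomposition has an entry of absolute value at least $2^{2^{\delta k^2}}$.*

Saraf and Shringi note that lowering the number of terms might raise the bit complexity considerably. Theorem 1.3 shows that it can rise from $O(1)$ to $2^{\Omega(k^2)}$.

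**Corollary 1.4.** *Even for $d=3$, the bound $k^{O(k^2)}$ of [SS26] cannot be replaced by $2^{o(k^2)}$ in any of the following places.*

- *The running time over $\mathbb R$, assuming ETH, even if only the rank is reported.*
- *The running time over $\mathbb R$ or $\mathbb C$, if algebraic numbers are output by listing all coefficients of defining polynomials. There may be one polynomial for a common field, one per entry, or one per step of a tower.*
- *The bound, independent of $q$, on the degree of the extension of $\mathbb F_q$ that contains the output.*

We do not prove a $2^{\Omega(k^2)}$ bound for merely computing the rank over $\mathbb C$. We also do not bound the primes in Theorem 1.2, so over finite fields our result concerns the extension degree and not the running time. Finally, we do not address the extra factor $\log k$ in the exponent of [SS26] for unbounded $d$.

## 2 Proof Overview

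A decomposition of rank $k$ has about $k^2$ degrees of freedom. To use all of them, a reduction must handle about $k$ variables with each unit of rank.

**Encoding matrix equations:** Derksen [Der16] and Shitov [Shi16] reduce matrix completion to tensor rank by adjoining one slice for each unknown entry. We instead free an entire $r\times r$ block at a cost of $2r$. We adjoin $r$ columns and $r$ rows, whose effects must cancel in an auxiliary slice. Two identity blocks force this cancellation. As a result, any constant number of equations in $r\times r$ matrices can be encoded with $k=O(r)$.

**Performing many products at once:** We next need matrix equations that behave like $r^2$ independent scalar equations. Strassen [Str87] showed that, after rescaling entries by powers of a parameter $\varepsilon$, a matrix product tends to $\Omega(r^2)$ independent products as $\varepsilon\to0$. We use a cyclic version of his identity, with $\varepsilon$ small but nonzero. The input and the output are rescaled in the same way. So we can keep all data in rescaled form, and never need to perform the rescaling. Two linear equations then align the positions of the inputs. This gives a bilinear map $\odot$ that is within $O(\varepsilon)$ of the entrywise product.

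**Tolerating the error:** Each application deals with the error differently. For Theorem 1.1, approximately Boolean vectors are good enough for Subset Sum. For Theorem 1.2, we choose $\varepsilon$ to be small in the real, 2-adic, 3-adic and 5-adic senses at once. A chain of $r^2$ approximate squarings then gives a polynomial congruent modulo 900 to $x^N-20x-50$, and this congruence determines its Galois group. For Theorem 1.3, we make $\varepsilon$ an unknown and tie it to the end of the chain, which forces it to be tiny.

## 3 Preliminaries

**Notation:** Throughout, $r\ge2$ and $m=r^2$. Rows and columns of $r\times r$ matrices are indexed by $0,\dots,r-1$. We write $E_{ij}$ for the matrix units, $I$ for the identity, $J$ for the all-ones matrix, and $S=\sum_{i<r-1}E_{i+1,i}$ for the shift.

An *array* is an $r\times r$ matrix viewed as a list of $m$ numbers, with $a_t=a_{ij}$ for $t=i+rj$. We put $\|a\|=\max_t|a_t|$ and $\langle w,a\rangle=\sum_tw_ta_t$.

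### 3.1 Matrix Systems

**Definition 1.** A *matrix system* of size $r$ over $\mathbb F$ is a list of equations between expressions. The expressions are built from unknown $r\times r$ matrices and constant $r\times r$ matrices over $\mathbb F$ by addition, subtraction and matrix multiplication. The *length* of the system is the total number of occurrences of unknowns and constants.

All our systems have length bounded by an absolute constant.

### 3.2 ETH and Subset Sum

ETH [IP01] asserts that for some $\delta_0>0$, 3-SAT on $v$ variables has no deterministic $O(2^{\delta_0v})$ time algorithm. The sparsification lemma [IPZ01] and the standard reduction to Subset Sum [CLRS09, Section 34.5.5] give the following.

**Theorem 3.1.** *Under ETH there is a $\delta_1>0$ such that no deterministic $O(2^{\delta_1m})$ time algorithm decides, given nonnegative integers $w_0,\dots,w_{m-1},\theta$ of $O(m)$ bits, whether $\langle w,b\rangle=\theta$ for some $b\in\{0,1\}^m$.*

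Padding with zeros lets us assume that $m$ is a square.

### 3.3 Algebraic Facts

We use Nakayama's lemma: if $M$ is a finitely generated module over a ring $\mathcal O$, and $\varepsilon$ lies in every maximal ideal of $\mathcal O$, then any set that generates $M/\varepsilon M$ generates $M$. We also use Hensel's lemma, Newton polygons, and decomposition and inertia groups [Neu99, Chapter II].

By Chebotarev's theorem [Neu99, Chapter VII], a rational polynomial of degree $N$ with Galois group $S_N$ is irreducible modulo infinitely many primes. By Lagrange's theorem, a nonnegative rational of bit complexity $b$ is a sum of four squares of rationals of bit complexity $O(b)$.

**Lemma 3.2.** *Let $g\in\mathbb Q[x]$ have degree $N\ge5$ and Galois group $S_N$. If $\mathbb Q=\mathbb K_0\subseteq\dots\subseteq\mathbb K_s$ are number fields and $\mathbb K_s$ contains a root of $g$, then $[\mathbb K_i:\mathbb K_{i-1}]\ge N$ for some $i$.*

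*Proof.* Let $G_i\le S_N$ be the Galois group of $g$ over $\mathbb K_i$. Then $[G_{i-1}:G_i]\le[\mathbb K_i:\mathbb K_{i-1}]$. Since $G_s$ fixes a root, there is a first $i$ with $G_i\not\supseteq A_N$. Now $G_i\cap A_N$ is a proper subgroup of $A_N$ of index at most $[G_{i-1}:G_i]$. The simple group $A_N$ acts faithfully on the cosets of this subgroup, and $N!/2>(N-1)!$, so the index is at least $N$. ∎

### 3.4 Upper Bounds for Order 3

Linear algebra reduces a rational order-3 tensor of rank at most $k$ to format $k\times k\times k$. A decomposition is then a solution of cubic equations in at most $3k^2$ unknowns. The solver of [BPR06], as used in [SS26, Section 3.3], finds a minimal one over $\mathbb R$ or $\mathbb C$ in a number field of degree $2^{O(k^2)}$. Its time and output size are $2^{O(k^2)}$ times a polynomial in the input length. These are the bounds that we match.

## 4 Encoding Matrix Systems by Tensors

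We first show that a matrix system costs only $O(r)$ in rank, although it has $\Theta(r^2)$ scalar unknowns.

**Lemma 4.1.** *Let $\mathcal S$ be a matrix system of size $r$ and length $O(1)$ over $\mathbb F$. There are an integer $k=\Theta(r)$ and a tensor $T$ of format $O(1)\times O(r)\times O(r)$ with the following properties. Each entry of $T$ is $0$, $\pm1$, or an entry of a constant of $\mathcal S$.*

- *(a) For every field $\mathbb K\supseteq\mathbb F$ we have $\mathrm{rank}_{\mathbb K}(T)\ge k$, with equality if and only if $\mathcal S$ has a solution over $\mathbb K$.*
- *(b) If $\mathbb F=\mathbb Q$, then $T$ is computable in polynomial time, and a rational solution gives a rational decomposition with $k$ terms in polynomial time. The construction commutes with reduction modulo any prime that divides no denominator in $\mathcal S$.*
- *(c) Suppose $\mathbb F=\mathbb Q$ and the constants have entries in $\{0,\pm1\}$. If $T$ has a real decomposition with $k$ terms and entries of absolute value at most $H$, where $H\ge1$, then $\mathcal S$ has a real solution with entries of absolute value at most $k^3H$.*

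*Proof.* We turn $\mathcal S$ into a question about a low-rank block matrix, and then turn that question into a tensor.

**Normalizing the system:** Introduce an unknown for every subexpression. Replace each unknown $X$ by a *left* copy $X'$ and a *right* copy $X''$, and add the equation $X'I+(-I)X''=0$. An equation $X=YZ$ becomes $X'(-I)+Y'Z''=0$, and the linear equations are rewritten similarly. Every equation $\mathcal E$ now has the form
$$\sum_{\nu\in\mathcal E}F_\nu G_\nu=0,$$
where $F_\nu$ is a constant or a left unknown, and $G_\nu$ is a constant or a right unknown. Different equations use disjoint sets of indices $\nu$.

**Passing to a block matrix:** Let $\Omega$ consist of all these indices and two new ones, $\alpha$ and $\beta$. Call a matrix $W$ with $r\times r$ blocks indexed by $\Omega\times\Omega$ *admissible* if

1. $W_{\alpha\alpha}=W_{\alpha\beta}=W_{\beta\alpha}=W_{\beta\beta}=I$;
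2. for some values of the unknowns, $W_{\nu\alpha}=F_\nu$ and $W_{\alpha\nu}=G_\nu$ for all $\nu\notin\{\alpha,\beta\}$;
3. $\sum_{\nu\in\mathcal E}W_{\nu\nu}=0$ for every equation $\mathcal E$.

If an admissible $W$ has rank at most $r$, then $W_{\alpha\alpha}=I$ forces $W_{\nu\nu}=W_{\nu\alpha}W_{\alpha\nu}$. So the values in condition 2 solve $\mathcal S$. Conversely, a solution gives the admissible rank-$r$ matrix $W_{\nu\mu}=F_\nu G_\mu$, where $F_\alpha=F_\beta=G_\alpha=G_\beta=I$.

Let $W_0$ contain the four identity blocks and the constant blocks of condition 2, with zeros elsewhere. Let $(u_t,v_t)$, for $1\le t\le h$, be the following pairs of vectors in $\mathbb F^\Omega$, where $\nu,\mu\notin\{\alpha,\beta\}$:

- $(\sum_{\nu:F_\nu=X}e_\nu,\ e_\alpha)$ for each left unknown $X$, and $(e_\alpha,\ \sum_{\nu:G_\nu=X}e_\nu)$ for each right unknown $X$;
- $(e_\nu,e_\beta)$ and $(e_\beta,e_\nu)$ for each $\nu$, and $(e_\nu,e_\mu)$ for all $\nu\ne\mu$;
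- $(e_\nu+e_\mu,\ e_\nu-e_\mu)$ for all $\nu\ne\mu$ in the same equation.

Put $U_t=u_t\otimes I$ and $V_t=v_t^\top\otimes I$. The admissible matrices are exactly those of the form
$$W_0+\sum_{t=1}^hU_tX_tV_t$$
with arbitrary $r\times r$ matrices $X_t$. Indeed, the first group accounts for condition 2, and the second for the unconstrained blocks. Modulo those blocks, the third group generates the diagonal blocks allowed by condition 3.

We have $h=O(1)$, and each $u_t$ and each $v_t$ has an entry equal to 1. Inspecting the list also gives, for every $t$:

- (P1) $u_t(\gamma)v_t(\gamma)=0$ for both $\gamma\in\{\alpha,\beta\}$;
- (P2) $u_t(\gamma)=v_t(\gamma)=0$ for some $\gamma\in\{\alpha,\beta\}$.

**Defining the tensor:** Let $\Pi_t$ be the $r\times hr$ matrix with $I$ in block $t$ and zeros elsewhere. Set $k=(2h+1)r$. The slices of $T$ are the coefficients of $z_0,\dots,z_h$ in
$$T(z)=\begin{pmatrix}z_0W_0&\sum_t(z_0+z_t)U_t\Pi_t\\ \sum_tz_t\Pi_t^\top V_t&0\end{pmatrix}.$$
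A decomposition of $T$ is an expression $T(z)=\sum_i\ell_i(z)\mathbf a_i\mathbf b_i^\top$ with linear forms $\ell_i$.

**Getting a decomposition from a solution:** Suppose $W=W_0+\sum_tU_tX_tV_t$ has rank $r$. Then
$$T(z)=z_0\begin{pmatrix}W&0\\0&0\end{pmatrix}+\sum_t(z_0+z_t)\begin{pmatrix}U_t\\0\end{pmatrix}\begin{pmatrix}-X_tV_t&\Pi_t\end{pmatrix}+\sum_tz_t\begin{pmatrix}U_tX_t\\ \Pi_t^\top\end{pmatrix}\begin{pmatrix}V_t&0\end{pmatrix}.$$
Each of the $2h+1$ summands is a linear form times a matrix of rank at most $r$. This gives $k$ terms. Since all steps are explicit, it also proves (b).

**Getting a solution from a decomposition:** Take a decomposition over $\mathbb K$ with $k'\le k$ terms. We begin with the standard substitution method (see [Shi16, Lemma 9]).

Write the matrix with rows $\mathbf b_i^\top$ as $(B'\mid B'')$, where $B''$ has $hr$ columns. For each $t$, choose a block row where $u_t$ equals 1. In this block row, the coefficient of $z_t$ in the top right corner of $T(z)$ is $\Pi_t$. Stacking these identities gives
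$$I_{hr}=\Lambda B'',\tag{1}$$
where each entry of $\Lambda$ is a coefficient of some $\ell_i$ times an entry of $\mathbf a_i$. So we can choose $hr$ rows $(B_0'\mid B_0'')$ with $B_0''$ invertible. Put $Y=-(B_0'')^{-1}B_0'$.

Multiplying $T(z)$ on the right by $\binom{\mathrm{Id}}{Y}$ kills the $hr$ chosen terms and leaves the bottom left corner unchanged. The same argument, applied to rows, kills $hr$ of the remaining terms. We obtain
$$M(z)=z_0W_0+\sum_t(z_0+z_t)U_tY_t+\sum_tz_tZ_tV_t=A\,D(z)\,B.$$
Here $Y_t=\Pi_tY$, the $Z_t$ are matrices over $\mathbb K$, and $D(z)$ is a diagonal matrix of $k'-2hr\le r$ linear forms. Write $M_t$ and $D_t$ for the coefficients of $z_t$.

Fix $\gamma\in\{\alpha,\beta\}$. Let $A_\gamma$ be block row $\gamma$ of $A$, and let $B_\gamma$ be block column $\gamma$ of $B$. Substitute $z_0=1$. For $t\ge1$, substitute $z_t=-1$ if $u_t(\gamma)\ne0$, and $z_t=0$ otherwise. Each $(z_0+z_t)U_tY_t$ then vanishes in block row $\gamma$. By (P1), each $z_tZ_tV_t$ vanishes in block column $\gamma$. Hence $A_\gamma D(z)B_\gamma=I$. It follows that $k'=k$, and that $A_\gamma$ and $B_\gamma$ are invertible $r\times r$ matrices.

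Now fix $t\ge1$ and take $\gamma$ as in (P2). The $(\gamma,\gamma)$ block of $M_t=U_tY_t+Z_tV_t$ is zero, so $A_\gamma D_tB_\gamma=0$. Therefore $D_t=0$, and so $M_t=0$. If $V_t^+$ is a right inverse of $V_t$, we get $Z_t=-U_tY_tV_t^+$, and hence $U_tY_t=U_t(Y_tV_t^+)V_t$. Thus $M_0=W_0+\sum_tU_tY_t$ is admissible. It has rank at most $r$, so its blocks contain a solution. This proves (a).

**Bounding the solution:** For (c), scale the terms so that $\ell_i$ and $\mathbf a_i$ have coefficients bounded by 1, and $\mathbf b_i$ has entries bounded by $H$. Choose $B_0''$ to maximize $|\det B_0''|$. By Cramer's rule, $B''=CB_0''$ for a matrix $C$ with entries bounded by 1. By (1), $(B_0'')^{-1}=\Lambda C$ has entries bounded by $k$. So the entries of $Y$ are bounded by $k^2H$, and those of $M_0$ by $1+hk^2H\le k^3H$. ∎

## 5 Simulating Entrywise Products

We now build the product $\odot$ and show how to use it inside a matrix system. Let $0<\varepsilon\le1/100$. For an array $x$, define the matrix $\hat x$ by $\hat x_{ij}=\varepsilon^{-2ij}x_{ij}$. For arrays $x$ and $y$, define
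$$(x\star y)_{il}=\sum_{s\in\{0,r\}}\ \sum_{j=0}^{r-1}\varepsilon^{(i+l-j-s)^2}x_{ij}y_{jl}.$$
Let $P_s=\mathrm{diag}(\varepsilon^{i^2-2si})$ and $Q_s=\mathrm{diag}(\varepsilon^{(j+s)^2})$. The identity
$$(i+l-j-s)^2-2il=(i^2-2si)-2ij+(j+s)^2-2jl+(l^2-2sl)$$
gives
$$\widehat{x\star y}=\sum_{s\in\{0,r\}}P_s\,\hat x\,Q_s\,\hat y\,P_s.\tag{2}$$
The summand with $s=0$ is Strassen's degeneration [Str87]. The other summand makes the indices wrap around.

Define linear maps $L(x)=x\star J$ and $R(y)=J\star y$, and put
$$a\odot b=L^{-1}(a)\star R^{-1}(b).$$

**Lemma 5.1.** *The maps $L$ and $R$ are invertible, and the following hold.*

- *(a) For real arrays $a,b$ and every $t$, we have $|(a\odot b)_t-a_tb_t|\le10\varepsilon\|a\|\|b\|$.*
- *(b) If $\varepsilon$ lies in every maximal ideal of a subring $\mathcal O\subseteq\mathbb Q$, then $(a\odot b)_t$ is a bilinear form over $\mathcal O$ that is congruent to $a_tb_t$ modulo $\varepsilon$.*

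*Proof.* The number $j+s$ takes each value in $\{0,\dots,2r-1\}$ exactly once. So exactly one summand of $(x\star y)_{il}$ has exponent zero, namely $x_{i,i+l}\,y_{i+l,l}$, with indices modulo $r$. The other coefficients are positive powers of $\varepsilon$, and their sum is at most $2\sum_{q\ge1}\varepsilon^{q^2}\le3\varepsilon$.

If $a=L(x)$, then $|a_{il}-x_{i,i+l}|\le3\varepsilon\|x\|$. The map $(i,l)\mapsto(i,i+l)$ permutes the positions, so $\|a\|\ge(1-3\varepsilon)\|x\|$. Hence $L$ is invertible and $\|x\|\le1.04\|a\|$. The same holds for $b=R(y)$, with $y_{i+l,l}$ in place of $x_{i,i+l}$. Therefore
$$|(x\star y)_{il}-a_{il}b_{il}|\le3\varepsilon\|x\|\|y\|+3\varepsilon\|x\|\|y\|+3\varepsilon\|a\|\|y\|\le10\varepsilon\|a\|\|b\|.$$

For (b), the matrices of $L$ and $R$ are permutation matrices modulo $\varepsilon$. Their determinants are therefore units of $\mathcal O$. Modulo $\varepsilon$ we have $x_{i,i+l}\equiv a_{il}$ and $y_{i+l,l}\equiv b_{il}$, which gives the claim. ∎

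We will use $\Gamma(a)=\langle J,a\odot a\rangle$ in place of the squared Euclidean norm. If $\varepsilon\le1/(100m)$, then Lemma 5.1(a) gives $|\Gamma(a)-\sum_ta_t^2|\le\|a\|^2/10$. Hence, for real $a$,
$$\tfrac12\|a\|^2\le\Gamma(a)\le2\sum_ta_t^2\le2m\|a\|^2.\tag{3}$$

In a matrix system, we *store* an array $a$ as the matrix $\hat a$, and a scalar $\lambda$ as $\lambda E_{00}$. An unknown scalar is an unknown matrix $Y$ subject to $Y=E_{00}YE_{00}$.

**Definition 2.** Let $\varepsilon$ be rational. An operation on arrays and scalars is *expressible* if one can construct in polynomial time a rational matrix system of length $O(1)$ with the following property. For any stored inputs over any field $\mathbb K\supseteq\mathbb Q$, the system has a unique solution, and this solution includes the stored output. For rational inputs, the solution is computable in polynomial time.

A composition of $O(1)$ expressible operations is expressible. Let $\sigma$ be the shift of arrays given by $(\sigma a)_t=a_{t+1}$ for $t<m-1$ and $(\sigma a)_{m-1}=0$.

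**Lemma 5.2.** *The following operations are expressible: rational constants; sums and differences; products of scalars; reading a given position of an array; writing a scalar into a given position of the zero array; $\odot$; $\sigma$; and $a\mapsto\langle w,a\rangle$ for a given rational array $w$.*

*Proof.* Constants, sums, differences and products of scalars are immediate. Reading and writing position $(i,j)$ are given by $\varepsilon^{2ij}E_{0i}\hat aE_{j0}$ and $\varepsilon^{-2ij}E_{i0}(\lambda E_{00})E_{0j}$.

For $a\odot b$, introduce arrays $x,y$ with $x\star J=a$ and $J\star y=b$, and output $x\star y$. By (2), these are matrix equations. They determine $x$ and $y$ because $L$ and $R$ are invertible.

For the shift, comparing entries gives
$$\widehat{\sigma a}=S^\top\hat a\,\mathrm{diag}(\varepsilon^{2j})+E_{r-1,0}\,\hat a\,S\,\mathrm{diag}(\varepsilon^{-2(r-1)j}).$$

Finally, $\langle w,a\rangle=\mathrm{tr}(\tilde w^\top\hat a)$, where $\tilde w_{ij}=\varepsilon^{2ij}w_{ij}$. For any matrix $X$, the equation $Z-SZS^\top=X$ has the unique solution $Z=\sum_qS^qX(S^\top)^q$. This solution satisfies $Z_{r-1,r-1}=\mathrm{tr}X$, so $E_{0,r-1}ZE_{r-1,0}$ stores the trace. ∎

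The equations in this proof are valid for every real $\varepsilon\in(0,1/100]$. For Theorem 1.3, we need to use them when $\varepsilon$ is an unknown.

**Lemma 5.3.** *Given a stored scalar $\varepsilon\ne0$, a system of length $O(1)$ with $0/1$ constants uniquely determines the stored scalar $m$ and all the matrices that Lemma 5.2 uses for $\odot$, $\sigma$, $\langle J,\cdot\rangle$, and for reading and writing positions $0$ and $m-1$. Its solution is rational if $\varepsilon$ is.*

*Proof.* We have $m=\mathrm{tr}(J^2)$. Let $\lambda$ be a scalar and $D=\mathrm{diag}(d_i)$. Since $S^\top$ is nilpotent, each equation below has a unique solution, found by summing a geometric series:
$$\begin{aligned}
Z-SZS^\top&=\lambda E_{00}&&\text{gives }Z=\lambda I,\\
Z-SDZS^\top&=E_{00}&&\text{gives }Z=\mathrm{diag}(d_0d_1\cdots d_{i-1}),\\
Z-DZS^\top&=JE_{00}&&\text{gives }Z_{ij}=d_i^{\,j}.
\end{aligned}$$
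From $\lambda$, the first two equations produce $\mathrm{diag}(\lambda^i)$ and then $\mathrm{diag}(\lambda^{\binom i2})$. The last diagonal entry of $\mathrm{diag}(\lambda^i)$ is $\lambda^{r-1}$.

Using products and inverses, we obtain $\varepsilon^{f(r)}$ for any fixed integer polynomial $f$. We then obtain $\mathrm{diag}(\varepsilon^{f_0(r)+f_1(r)i+f_2(r)i^2})$ for any fixed integer polynomials $f_0,f_1,f_2$. This covers all the required diagonal matrices and scalar factors. The third equation, with $d_i=\varepsilon^{\mp2i}$, gives the two remaining matrices $\hat J$ and $\tilde J$. ∎

## 6 Constructing Hard Matrix Systems

We give one system for each theorem. We impose a scalar inequality $\lambda\ge0$ by the equation $\lambda=y_1^2+y_2^2+y_3^2+y_4^2$ in new unknown scalars. This is equivalent to the inequality over both $\mathbb R$ and $\mathbb Q$.

### 6.1 Encoding Subset Sum

**Lemma 6.1.** *From a Subset Sum instance $(w,\theta)$ with $m=r^2$ items, one can construct in polynomial time a rational matrix system of size $r$ and length $O(1)$ with the following properties. If the instance is solvable, the system has a rational solution of polynomial bit complexity. Otherwise it has no real solution.*

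*Proof.* Put $B=1+\sum_tw_t$ and $\varepsilon=1/(1000mB)$. For an unknown array $a$, let $\rho=a\odot a-a$, and impose
$$\Gamma(\rho)+(\langle w,a\rangle-\theta)^2\le200m\varepsilon^2.\tag{4}$$
By Lemma 5.2, this is a matrix system of length $O(1)$.

**Completeness:** Let $a$ be a Boolean solution of the instance. Then $\|\rho\|\le10\varepsilon$ by Lemma 5.1(a), so (4) follows from (3). The auxiliary unknowns, including the four squares, can be taken rational and of polynomial bit complexity.

**Soundness:** Let $a$ be a real solution of (4). By (3),
$$\|\rho\|\le20\sqrt m\,\varepsilon,\qquad|\langle w,a\rangle-\theta|\le15\sqrt m\,\varepsilon.$$
Hence $|a_t^2-a_t|\le20\sqrt m\,\varepsilon+10\varepsilon\|a\|^2$ for every $t$. At a coordinate of largest absolute value, this gives $\|a\|^2-\|a\|\le1/50+\|a\|^2/100$. So $\|a\|<2$, and therefore $|a_t||a_t-1|\le60m\varepsilon$ for every $t$.

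One of $|a_t|$ and $|a_t-1|$ is at least $1/2$. So there is a $b_t\in\{0,1\}$ with $|a_t-b_t|\le120m\varepsilon$. Consequently
$$|\langle w,b\rangle-\theta|\le120m\varepsilon B+15\sqrt m\,\varepsilon<1.$$
The left side is an integer, so $b$ solves the instance. ∎

### 6.2 Forcing a Large Galois Group

**Lemma 6.2.** *Let $r\ge3$ be odd and let $N=2^m$. One can construct in polynomial time a rational matrix system of size $r$ and length $O(1)$, with constants of bit complexity $O(m)$, that has a real solution. Moreover, there is a $g\in\mathbb Q[x]$ of degree $N$ with Galois group $S_N$ such that, in every complex solution, one fixed entry is a root of $g$.*

*Proof.* Let $\mathcal O$ be the ring of rationals whose denominators are coprime to 30, and put $\varepsilon=900/(10^8+1)$. Then $\varepsilon\mathcal O=900\mathcal O$, and $\varepsilon$ lies in all three maximal ideals of $\mathcal O$. Consider the equations
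$$(a\odot a)_t=a_{t+1}\quad(0\le t<m-1),\qquad(a\odot a)_{m-1}=20a_0+50.\tag{5}$$
By Lemma 5.2, they form a matrix system of length $O(1)$. Its constants involve only powers $\varepsilon^{O(m)}$, so they have $O(m)$ bits. The fixed entry will be $\hat a_{00}=a_0$. Write equation $t$ of (5) as $q_t(a)=\lambda_t(a)$, where $q_t(a)=(a\odot a)_t$.

**Finding a real solution:** On the box $[1/2,25]^m$ we have $1/2\le\lambda_t(a)\le550$. By Lemma 5.1(a), we also have $|q_t(a)-a_t^2|\le6250\varepsilon<1/4$. So the continuous map
$$a\longmapsto\Big(\sqrt{\lambda_t(a)-q_t(a)+a_t^2}\Big)_t$$
sends the box into itself. By Brouwer's theorem it has a fixed point, and a fixed point solves (5).

**Eliminating the other unknowns:** Let $\mathcal A$ be the quotient of $\mathcal O[a_0,\dots,a_{m-1}]$ by the polynomials $q_t-\lambda_t$. Let $\mathcal H_j$ be the $\mathcal O$-module of forms of degree $j$.

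Every monomial of degree $m+1$ is divisible by some $a_t^2$. By Lemma 5.1(b), $q_t\equiv a_t^2\pmod\varepsilon$. Nakayama's lemma therefore gives $\mathcal H_{m+1}=\sum_tq_t\mathcal H_{m-1}$. In $\mathcal A$ we may replace $q_t$ by $\lambda_t$, so every form of degree $m+1$ equals a polynomial of smaller degree. Thus $\mathcal A$ is a finitely generated $\mathcal O$-module.

Modulo $\varepsilon$, the equations say that $a_t=a_0^{2^t}$ and $a_0^N=20a_0+50$. By Nakayama's lemma again, $1,a_0,\dots,a_0^{N-1}$ generate $\mathcal A$ as a module. Since $a_0^N-20a_0-50\in\varepsilon\mathcal A$, there is a monic $g\in\mathcal O[x]$ of degree $N$ with
$$g(a_0)=0\ \text{ in }\mathcal A,\qquad g\equiv x^N-20x-50\pmod{900}.$$
In particular, $g(a_0)=0$ for every complex solution.

**Computing the Galois group:** We follow the classical method of combining information from three primes. Let $G$ be the Galois group of $g$.

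At 2, the polynomial $g$ is Eisenstein. So $G$ is transitive.

At 5, we have $g\equiv x^N-20x\pmod{25}$. The Newton polygon consists of a segment of length 1 and the segment from $(1,1)$ to $(N,0)$. Over $\mathbb Q_5$, therefore, $g$ is a linear factor times an irreducible factor of degree $N-1$. The decomposition group fixes one root and is transitive on the others. So $G$ is 2-transitive.

At 3, note that $N\equiv2\pmod3$ because $m$ is odd. The reduction of $g$ is $\bar g=x^N+x+1$, with derivative $2x^{N-1}+1$. A multiple root satisfies $x^{N-1}=1$, hence $2x+1=0$, and hence $x=1$. The root 1 has multiplicity exactly two, since $\bar g(1)=\bar g'(1)=0$ and $\bar g''(1)=N(N-1)\ne0$.

Hensel's lemma gives a monic factorization $g=g_1g_2$ over $\mathbb Z_3$, with $\bar g_1=(x-1)^2$, with $\bar g_2$ squarefree, and with $\bar g_2(1)\ne0$. Since $g(1)\equiv-69\equiv3\pmod9$, the polynomial $g_1(x+1)$ is Eisenstein. The inertia group therefore exchanges the two roots of $g_1$ and fixes the roots of $g_2$. So $G$ contains a transposition.

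A 2-transitive group that contains one transposition contains all of them. Hence $G=S_N$. ∎

### 6.3 Forcing Large Solutions

Producing tiny numbers by approximate repeated squaring is a known device in work on the existential theory of the reals; see [MS21]. Here the number produced also controls the accuracy of all $m$ squarings.

**Lemma 6.3.** *There is a matrix system of size $r$ and length $O(1)$, with constants whose entries lie in $\{0,\pm1\}$, that has a rational solution. Every real solution has an entry of absolute value at least $2^{2^m}$.*

*Proof.* Take unknown scalars $\varepsilon,\zeta$ with $\varepsilon\zeta=1$ and $\zeta\ge100m$. Then $0<\varepsilon\le1/(100m)$. By Lemma 5.3, we may use $\odot$, $\sigma$ and $\Gamma$ with this $\varepsilon$. Fixed integers are formed by addition.

Put $\xi=100m\varepsilon\in(0,1]$. Take an unknown array $a$, and write $a_m$ for $\xi$. Define the array $\rho$ by $\rho_t=(a\odot a)_t-a_{t+1}$ for $0\le t<m$. Impose
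$$4a_0=1,\qquad\Gamma(a)\le1,\qquad\Gamma(\rho)\le2m\varepsilon^2.$$

**Finding a rational solution:** Set $a_t=4^{-2^t}$ for $0\le t\le m$, and $\varepsilon=a_m/(100m)$. By (3), $\Gamma(a)\le2/15$. By Lemma 5.1(a), $\|\rho\|\le10\varepsilon/16$, so (3) also gives $\Gamma(\rho)\le2m\varepsilon^2$. All auxiliary unknowns can be taken rational.

**Bounding every real solution:** By (3), $\|a\|^2\le2$ and $\|\rho\|\le2\sqrt m\,\varepsilon$. Hence, for $0\le t<m$,
$$|a_{t+1}|\le a_t^2+20\varepsilon+2\sqrt m\,\varepsilon\le a_t^2+\xi/4.$$
Let $\mu_t=2^{-2^t}$. We claim that $2|a_t|\le\max(\mu_t,\xi)$ for $0\le t\le m$. This holds for $t=0$. If it holds for $t$, then
$$2|a_{t+1}|\le\tfrac12\max(\mu_{t+1},\xi^2)+\tfrac12\xi\le\max(\mu_{t+1},\xi).$$
For $t=m$, the claim reads $2\xi\le\max(\mu_m,\xi)$. Since $\xi>0$, we get $\xi\le\mu_m$. Therefore $\zeta\ge1/\xi\ge2^{2^m}$. ∎

## 7 Proofs of the Main Results

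In each case, we apply Lemma 4.1 to a system from Section 6. The resulting tensor is $k$-small for a suitable $c$, and $m=\Theta(k^2)$.

*Proof of Theorem 1.1.* Apply Lemma 6.1 to an instance from Theorem 3.1. By Lemma 4.1(b), a solvable instance gives a rational decomposition with $k$ terms and bit complexity $\mathrm{poly}(k)$. By Lemma 4.1(a), an unsolvable instance gives $\mathrm{rank}_{\mathbb R}(T)>k$. The reduction takes polynomial time. An $O(2^{\delta k^2})$ time algorithm would thus solve Subset Sum in time $2^{O(\delta m)}$. For small $\delta$, this contradicts Theorem 3.1. ∎

*Proof of Theorem 1.2.* Use the system of Lemma 6.2. It has a real solution, so $T$ has rank $k$ over $\mathbb R$ and over $\mathbb C$.

Let $\mathbb K$ be the field generated by the entries of a minimal decomposition. A rank-one tensor with entries in $\mathbb K$ factors over $\mathbb K$, so $\mathrm{rank}_{\mathbb K}(T)=k$. By Lemma 4.1(a), the system has a solution over $\mathbb K$. Hence $\mathbb K$ contains a root of $g$.

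Suppose the entries are algebraic. Lemma 3.2 gives the claim about towers. Applying it to the tower that adjoins one entry at a time shows that some entry has degree at least $N$. Since $S_N$ is not solvable, no root of $g$ can be expressed by radicals.

For the second part, the Nullstellensatz gives two facts. The system has a solution in a number field, and some power of $g(a_0)$ lies in the ideal generated over $\mathbb Q$ by the scalar equations of the system. Both facts survive reduction modulo all but finitely many primes. By Chebotarev's theorem, $g$ is irreducible modulo infinitely many of the remaining primes. For such a prime $p$, the reduced system is solvable over $\overline{\mathbb F}_p$, and a solution over $\mathbb F_{p^e}$ forces $N\mid e$. Now apply Lemma 4.1(a) over $\mathbb F_p$. ∎

*Proof of Theorem 1.3.* Use the system of Lemma 6.3. The tensor has entries in $\{0,\pm1\}$. Since the system has a rational solution, the rank is $k$ over $\mathbb Q$ and over $\mathbb R$. If a minimal real decomposition has entries bounded by $H\ge1$, then Lemma 4.1(c) gives $k^3H\ge2^{2^m}$. For large $r$, this implies $H\ge2^{2^{m-1}}$. ∎

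*Proof of Corollary 1.4.* The obvious decomposition of a $k$-small tensor has $O(k)$ terms, and its vectors are unit vectors or fibers of the tensor. So the tensors of Theorems 1.1 and 1.2 satisfy the promise of [SS26] with rank bound $O(k)$, width $O(k)$ and $\tau=\mathrm{poly}(k)$. Their reductions modulo $p$ satisfy the corresponding promise over $\mathbb F_p$. Black-box queries can be answered in polynomial time.

The first item now follows from Theorem 1.1. For the second, each of the listed representations describes a tower of number fields containing the entries. By Theorem 1.2, one of its polynomials has degree at least $N$. The third item is the second part of Theorem 1.2. ∎

## References

[BPR06] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[BS25] V. Bhargava and D. Shringi. Faster & deterministic FPT algorithm for worst-case tensor decomposition. In *ICALP*, 2025.

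[BSV21] V. Bhargava, S. Saraf, and I. Volkovich. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. In *STOC*, 2021.

[CLRS09] T. Cormen, C. Leiserson, R. Rivest, and C. Stein. *Introduction to Algorithms*, 3rd edition. MIT Press, 2009.

[Der16] H. Derksen. Matrix completion and tensor rank. *Linear and Multilinear Algebra*, 64, 2016.

[Hås90] J. Håstad. Tensor rank is NP-complete. *J. Algorithms*, 11(4):644–654, 1990.

[IP01] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62(2):367–375, 2001.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4):512–530, 2001.

[MS21] T. Miltzow and R. Schmiermann. On classifying continuous constraint satisfaction problems. In *FOCS*, 2021.

[Neu99] J. Neukirch. *Algebraic Number Theory*. Springer, 1999.

[PSV24] S. Peleg, A. Shpilka, and B. L. Volk. Tensor reconstruction beyond constant rank. In *ITCS*, 2024.

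[Shi16] Y. Shitov. How hard is the tensor rank? arXiv:1611.01559, 2016.

[SŠ16] M. Schaefer and D. Štefankovič. The complexity of tensor rank. arXiv:1612.04338, 2016.

[SS26] S. Saraf and D. Shringi. Fast algorithms for low rank tensor decomposition. ECCC Report No. 295, 2026.

[Str87] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 375/376:406–443, 1987.

[WY26] H. Wang and M. Yuan. Structure and exact certification of nonnegative tensor decompositions. arXiv:2610.32787, 2026.
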